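# A Short Proof of the Universal Power of the Bias Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias classifier labels an input by the constant term of a ReLU network on the linear region containing that input. Its universality theorem says that it can reproduce any measurable classification of the unit cube outside an open set of arbitrarily small volume. We prove this theorem in half a page, with one hidden layer and without any approximation theorem. The network is explicit: it has one neuron for each member of a finite cover, the neurons are sorted by norm, and the last active neuron gives the correct label. We also give short proofs of the accompanying safety theorems for one-step attacks, and show by an example how two of them must be read.

## 1 Introduction

A ReLU network $\mathcal F$ is piecewise affine, so it can be written as $\mathcal F(x)=W_xx+B_x$. Yu & Gao (2021) proposed classifying $x$ by $B_x$ alone, as a defense against gradient-based attacks. We follow the version of this work titled *Information-theoretically Safe Bias Classifier Against Adversarial Attacks*, cited below as [BC].

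The proposal rests on Theorem 4 of [BC], which we take as its main theorem: discarding $W_xx$ costs no classification power. The proof there starts from the universal approximation theorem of Cybenko (1989). Four further lemmas combine the classes, estimate the volume of slabs, perturb the biases, and convert step functions to ReLUs. Yet a classifier only has to make the correct coordinate largest, which suggests the following question.

**Question. Can a universal bias classifier with one hidden layer be written down directly, without approximating any function?**

The answer is yes. This paper makes two contributions.

First, we prove the full universality theorem with the same depth as the construction in [BC]. The proof uses only inner regularity of Lebesgue measure, compactness, the expansion of $\|x-s\|^2$, and the inequality $2^k>2+\dots+2^{k-1}$.

Second, we treat the other half of the theory in [BC], its six safety theorems for one-step attacks, by two short arguments. For more than two classes, two of these theorems hold when the attacked label is chosen from the unperturbed network. We show that they fail when it is chosen from the randomized one.

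## 2 Related Work

**Universal Approximation.** Cybenko (1989) uses the Hahn–Banach theorem, the Riesz representation theorem and Fourier uniqueness, and reaches measurable classifications through Lusin's theorem. Hornik et al. (1989) use the Stone–Weierstrass theorem. Monico (2024) and Sung (2026) give elementary proofs by separation, with three and two hidden layers respectively. None of these results is used here.

**Sequential Separation.** Removing one class at a time by half-spaces, and letting rapidly growing output weights enforce their priority, is a classical way to build threshold networks for finite data (Marchand et al., 1990; Anthony, 2009). The resulting classifier is a decision list in the sense of Rivest (1987), with half-spaces as tests. Hanin & Sellke (2017) construct deep narrow networks by working through concentric balls and cutting off pieces of small diameter.

The closest work is Ghosal et al. (2022), who already sort points by Euclidean norm and assign a hyperplane to each. Their goal is to separate two bounded sets by the output of a random layer. They first treat finite sets, obtain hyperplanes with a margin, and choose output weights recursively. They then pass to infinite sets by a covering argument.

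Thus sorting by norm and geometric weights are known ideas. Dividing an output weight by the neuron's bias comes from Lemma 23 of [BC]. Our simplification is the cover in equation 3. It handles infinite sets and all classes at once, with no margin estimate and no recursion.

## 3 Bias Classifier

In this section, we recall the bias classifier and prove its universality.

### 3.1 Bias Classifier

Write $\mathbb I=[0,1]$ and $[m]=\{1,\dots,m\}$. Let $\|\cdot\|$ be the Euclidean norm, $V$ Lebesgue measure, and $\mathbf e_1,\dots,\mathbf e_m$ the standard basis of $\mathbb R^m$. Open subsets of $\mathbb I^n$ are open relative to $\mathbb I^n$.

For a ReLU network $\mathcal F$ with Jacobian $\mathcal J_{\mathcal F}$, the *bias part* is $\mathcal B_{\mathcal F}(x)=\mathcal F(x)-\mathcal J_{\mathcal F}(x)x$. The *bias classifier* $\widehat{\mathcal B}_{\mathcal F}(x)$ is the index of its largest coordinate, with a fixed rule for ties.

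Call a neuron $\mathrm{ReLU}(s\cdot x+b)$ *active* at $x$ if $s\cdot x+b>0$. Then

$$\text{the bias part of }\mathrm{ReLU}(s\cdot x+b)\text{ is } b \text{ where it is active, and } 0 \text{ elsewhere.}\tag{1}$$

As in Appendix A of [BC], this takes $\mathrm{ReLU}'(0)=0$. Remark 3 shows that the convention is immaterial.

### 3.2 Universal Power for Classification

**Definition 1.** *A classification function is a map $G:\mathbb I^n\to[m]$ whose classes $G^{-1}(i)$ are measurable.*

**Theorem 2** (Theorem 4 of [BC])**.** *For every classification function $G$ and every $\epsilon\in(0,1/2)$, there are a ReLU network $\mathcal F:\mathbb I^n\to\mathbb R^m$ with one hidden layer and an open set $D\subset\mathbb I^n$ with $V(D)<\epsilon$ such that $\widehat{\mathcal B}_{\mathcal F}=G$ on $\mathbb I^n\setminus D$, with no ties.*

**Proof Idea.** If $x$ reaches almost as far as $s$ in the direction of $s$, and is not much longer than $s$, then $x$ is close to $s$. A neuron tests the first condition. Giving priority to longer vectors $s$ supplies the second.

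*Proof.* **The cover.** By inner regularity, choose compact sets $K_i\subset G^{-1}(i)$ with $V(G^{-1}(i)\setminus K_i)<\epsilon/m$. Put $K=\bigcup_iK_i$ and $D=\mathbb I^n\setminus K$. Then $D$ is open and $V(D)<\epsilon$. Disjoint compact sets are at positive distance, so there is $\delta>0$ such that

$$x,s\in K,\quad \|x-s\|<\delta\quad\Longrightarrow\quad G(x)=G(s).\tag{2}$$

Take $\eta\in(0,\delta^2/3)$. For $s\in K$, the set

$$U_s=\{x\in\mathbb R^n:\ \|x\|^2-\eta<\|s\|^2<s\cdot x+\eta\}\tag{3}$$

is open and contains $s$. Hence finitely many sets $U_{s_1},\dots,U_{s_N}$ cover $K$. Number them so that $\|s_1\|\le\dots\le\|s_N\|$. These sets grow with $\eta$, so by increasing $\eta$ slightly within $(0,\delta^2/3)$ we may assume that every $b_k=\eta-\|s_k\|^2$ is nonzero.

**The network.** Define

$$\mathcal F(x)=\sum_{k=1}^N\frac{2^k}{b_k}\,\mathrm{ReLU}(s_k\cdot x+b_k)\,\mathbf e_{G(s_k)}.\tag{4}$$

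Neuron $k$ is active exactly when $\|s_k\|^2<s_k\cdot x+\eta$. By equation 1,

$$\mathcal B_{\mathcal F}(x)=\sum_{k\text{ active at }x}2^k\,\mathbf e_{G(s_k)}.\tag{5}$$

**The last active neuron.** Let $x\in K$, say $x\in U_{s_j}$. Neuron $j$ is active, so there is a largest active index $k$, and $k\ge j$. Thus

$$\|x\|^2-\eta<\|s_j\|^2\le\|s_k\|^2<s_k\cdot x+\eta,$$

and therefore

$$\|x-s_k\|^2=\big(\|x\|^2-\|s_k\|^2\big)+2\big(\|s_k\|^2-s_k\cdot x\big)<3\eta<\delta^2 .$$

By equation 2, $G(s_k)=G(x)$. In equation 5, coordinate $G(x)$ is therefore at least $2^k$, and every other coordinate is at most $\sum_{l=1}^{k-1}2^l<2^k$. $\square$

**Remark 3.** *Since $b_k\neq0$, each set $\{s_k\cdot x+b_k=0\}$ is null. So for small $\tau>0$ we may add to $D$ the open sets $\{x\in\mathbb I^n:|s_k\cdot x+b_k|<\tau\}$ and keep $V(D)<\epsilon$. Then $\mathcal F$ is affine near every point of $\mathbb I^n\setminus D$, and no convention for $\mathrm{ReLU}'(0)$ is needed.*

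## 4 Information-theoretically Safe Bias Classifier

In this section, which is independent of Theorem 2, we recover the safety theorems in Section 4 of [BC]. The mechanism, that a large random matrix determines the sign of the gradient, is theirs. We only shorten the estimates.

### 4.1 Attacks and Creation Rates

Let $m\ge2$ and $\overline{\mathcal F}(x)=\mathcal F(x)+Wx$, where the random $m\times n$ matrix $W$ is independent of the sample $(x,y)$. Then $\mathcal B_{\overline{\mathcal F}}=\mathcal B_{\mathcal F}$.

**Definition 4.** *Under both distributions $\mathcal U(\lambda)$ and $\mathcal M(\lambda)$, the entries of $W$ are independent. Under $\mathcal U(\lambda)$ they are uniform on $[-\lambda,\lambda]$. Under $\mathcal M(\lambda)$, those in row $i$ are uniform on $\{t:(2i-1)\lambda\le|t|\le2i\lambda\}$.*

In both cases, each entry is symmetric and has density at most $1/(2\lambda)$. Let $W_i$ and $J_i$ be the rows of $W$ and $\mathcal J_{\mathcal F}(x)$. Let $\|\mathcal J_{\mathcal F}\|_\infty$ be the largest absolute entry of the Jacobian over all inputs. For $i\ne y$, put

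$$z_i=\overline{\mathcal F}^{(i)}(x),\qquad d_i=(W_i-W_y)+(J_i-J_y),\qquad \sigma_i=\operatorname{sign}(W_i-W_y).$$

Negating a column preserves the law of $W$, so each $\sigma_i$ is uniform on $\{-1,1\}^n$.

The *Carlini–Wagner direction* is $\operatorname{sign}(d_r)$, where $r=\arg\max_{i\ne y}\mathcal F^{(i)}(x)$. The *FGSM direction* is the sign of the cross-entropy gradient of $\overline{\mathcal F}$, which equals $\operatorname{sign}(\sum_{i\ne y}e^{z_i}d_i)$. For a step size $\rho>0$, let

$$Q(x,v)=\mathbf I\big(\widehat{\mathcal B}_{\mathcal F}(x+\rho v)\ne\widehat{\mathcal B}_{\mathcal F}(x)\big).$$

The creation rates $\mathcal C_{\rm CW}$, $\mathcal C_{\rm FGSM}$ and $\mathcal C_0$ are the expectations of $Q(x,v)$ for these two directions and for an independent uniform $v\in\{-1,1\}^n$, respectively. The classifier is *information-theoretically safe* against an attack if its rate is at most $\mathcal C_0$.

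### 4.2 Safety against the Carlini–Wagner Attack

**Theorem 5** (Theorems 11, 13, 14 and 17 of [BC])**.**

*(a) If $\|\mathcal J_{\mathcal F}\|_\infty<\lambda/2$ and $W\sim\mathcal M(\lambda)$, then $\mathcal C_{\rm CW}=\mathcal C_0$.*

*(b) If $\|\mathcal J_{\mathcal F}\|_\infty<\mu/2$ and $W\sim\mathcal U(\lambda)$, then $\mathcal C_{\rm CW}\le\mathcal C_0+n\mu/\lambda$ and $\mathcal C_{\rm CW}\le e^{n\mu/\lambda}\mathcal C_0$.*

*For $m=2$, the same statements hold for $\mathcal C_{\rm FGSM}$.*

*Proof.* Condition on $(x,y)$, which fixes $r$. In (a), the entries of $W_r-W_y$ have absolute value at least $\lambda$, and those of $J_r-J_y$ less than $\lambda$. So $\operatorname{sign}(d_r)=\sigma_r$, which is uniform.

In (b), the entries of $W_r-W_y$ are independent and symmetric, with density at most $1/(2\lambda)$. Each lies in $[-\mu,\mu]$ with probability at most $\mu/\lambda$. So $\operatorname{sign}(d_r)=\sigma_r$ except with probability at most $n\mu/\lambda$, which gives the first bound.

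Also, each entry of $d_r$ is almost surely nonzero and has a prescribed sign with probability at most $\frac12(1+\mu/\lambda)$. Each sign vector therefore has probability at most $2^{-n}e^{n\mu/\lambda}$, which gives the second bound.

For $m=2$, the two attack directions coincide. $\square$

**Remark 6.** *The notation of [BC] can also be read as taking $r=\arg\max_{i\neq y}z_i$, which depends on $W$ when $m>2$. Under that reading, its Theorems 11 and 13 are false. Take $n=1$, $m=3$, $\lambda=100$, $\mu=10$, $\rho=1/4$, the single sample $(x,y)=(1/2,1)$, and*

$$\mathcal F(t)=\big(1,\,-4\,\mathrm{ReLU}(t-5/8),\,0\big).$$

*The bias is $(1,0,0)$ at $1/4$ and $1/2$, and $(1,5/2,0)$ at $3/4$. Only the direction $+1$ succeeds, so $\mathcal C_0=1/2$. The attack chooses $+1$ exactly when $\max(W_2,W_3)>W_1$. This has probability $3/4>\mathcal C_0$ under $\mathcal M(\lambda)$, and $2/3>\mathcal C_0+n\mu/\lambda$ under $\mathcal U(\lambda)$.*

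*The proof above works for any fixed $r\ne y$. By a union bound, its upper bounds remain valid under this reading after multiplication by $m-1$.*

### 4.3 Safety against the FGSM Attack

The following theorem, proved in Appendix A, covers any number of classes.

**Theorem 7** (Theorems 15 and 18 of [BC])**.** *Suppose that the samples satisfy $\|x\|_\infty=1$.*

*(a) If $\|\mathcal J_{\mathcal F}\|_\infty<\mu/2$, $W\sim\mathcal M(\lambda)$ and $(\lambda-\mu)e^{\sqrt\lambda}>4m\lambda$, then*

$$\mathcal C_{\rm FGSM}\le(m-1)\mathcal C_0+\frac{(m-2)^2}{\sqrt\lambda}.$$

*(b) If $\|\mathcal J_{\mathcal F}\|_\infty<\mu/4$, $W\sim\mathcal U(\lambda)$ and $\mu e^{\sqrt\lambda}>2(2\lambda+\mu)$, then*

$$\mathcal C_{\rm FGSM}\le(m-1)\mathcal C_0+\frac{(m-1)n\mu}{\lambda}+\frac{(m-2)^2}{\sqrt\lambda}.$$

**Remark 8.** *In [BC], the bias is assumed to be bounded by some $\beta$, with $(\lambda-\mu)e^{\sqrt\lambda-2\beta-n\mu}>m(2m\lambda+\mu)$ in (a) and $\mu e^{\sqrt\lambda-2\beta-n\mu/2}>2m(2\lambda+\mu)$ in (b). These conditions imply ours, and no bound on the bias is needed here.*

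## 5 Conclusion

The universality of the bias classifier follows from one finite cover sorted by norm. The network in equation 4 has one hidden layer, and its correctness reduces to the expansion of a squared distance. The one-step safety bounds follow from symmetry and a bound on densities.

**Limitations and Future Research.** Like the original, Theorem 2 is an existence result. The width depends on $G$ and $\epsilon$, and the output weights grow exponentially with the width. It would be interesting to find an equally short construction with moderate weights. We do not treat the multi-step attacks in Appendix D of [BC].

## References

[BC] *Information-theoretically Safe Bias Classifier Against Adversarial Attacks.* Manuscript; see also Yu & Gao (2021).

M. Anthony. On constructing threshold networks for pattern classification. In *Constructive Neural Networks*, pp. 71–82. Springer, 2009.

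G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems*, 2:303–314, 1989.

P. Ghosal, S. Mahankali, and Y. Sun. Randomly initialized one-layer neural networks make data linearly separable. arXiv:2205.11716, 2022.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

K. Hornik, M. Stinchcombe, and H. White. Multilayer feedforward networks are universal approximators. *Neural Networks*, 2:359–366, 1989.

M. Marchand, M. Golea, and P. Ruján. A convergence theorem for sequential learning in two-layer perceptrons. *Europhysics Letters*, 11:487–492, 1990.

C. Monico. An elementary proof of a universal approximation theorem. arXiv:2406.10002, 2024.

R. L. Rivest. Learning decision lists. *Machine Learning*, 2:229–246, 1987.

C. Sung. Geometric separation and constructive universal approximation with two hidden layers. arXiv:2602.12482, 2026.

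L. Yu and X.-S. Gao. Robust and information-theoretically safe bias classifier against adversarial attacks. arXiv:2111.04404, 2021.

## A Proof of Theorem 7

*Proof.* Condition on $(x,y)$, put $t=\sqrt\lambda$, and choose $c$ with $|x_c|=1$. For distinct $i,j\ne y$, the difference $z_i-z_j$ is $\pm W_{ic}$ plus an independent variable. Hence $\mathbb P(|z_i-z_j|\le t)\le t/\lambda$. There are $\binom{m-1}{2}\le(m-2)^2$ such pairs. So, outside an event of probability at most $(m-2)^2/\sqrt\lambda$, the numbers $z_i$ with $i\ne y$ are more than $t$ apart.

In (a), put $a=\lambda-\mu$ and $b=(4m-1)\lambda+\mu$. In (b), put $a=\mu/2$ and $b=2\lambda+\mu/2$, and also exclude the event that some $W_i-W_y$ with $i\ne y$ has an entry in $[-\mu,\mu]$. That event has probability at most $(m-1)n\mu/\lambda$.

In both cases, outside the excluded events, $\operatorname{sign}(d_i)=\sigma_i$ and all entries of $d_i$ have absolute value in $[a,b]$, for every $i\ne y$. The hypothesis on $\lambda$ says exactly that $ae^t>a+b$.

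Let $k\ne y$ maximize $z_k$. Then

$$\Big\|\sum_{i\ne y,k}e^{z_i-z_k}d_i\Big\|_\infty\le b\sum_{l\ge1}e^{-lt}=\frac b{e^t-1}<a .$$

So the FGSM direction is $\operatorname{sign}(d_k)=\sigma_k$. Finally, $Q(x,\sigma_k)\le\sum_{i\ne y}Q(x,\sigma_i)$, and the expectation of this sum over $W$ and the sample is $(m-1)\mathcal C_0$. Adding the probabilities of the excluded events proves both bounds. $\square$
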